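# Traffic Shaping with Many Compatible Objectives: Online Welfare Maximization Beyond Fixed Shares

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine with $k$ business objectives can split its traffic among them, which gives each about a $1/k$ fraction of its own optimum. This loss is unavoidable when the objectives are in total conflict. We ask what can be guaranteed online when they are not. Fix $\rho\in(0,1)$, and let $n\ge k$ bound the number of *phases*, that is, the total number of dyadic ranges visited by the $k$ running optima. If one offline allocation keeps every objective at a $\rho$ fraction of its optimum at all times, the best competitive ratio is $\max\{1/k,\exp(-\sqrt{2\ln(1/\rho)\ln n})\}$, up to factors polylogarithmic in $k$. If the offline allocation may be chosen anew for each prefix, the best ratio is $\exp(-\Theta(\ln^{2/3}n))$ for $k\ln k\le n\le k^{O(1)}$. With polynomially many phases, either condition therefore improves $1/k$ to $k^{-o(1)}$. One algorithm, which knows neither $\rho$ nor $n$, attains both bounds for monotone submodular objectives and multi-slot pages. The guarantees are asymptotic in $k$, hold in expectation against an oblivious adversary, and place no limit on computation. The hardness results hold already for linear objectives.

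## 1 Introduction

An e-commerce search engine serves many interests with one stream of queries. Users want relevant results, some sellers have been promised clicks, and new items need a first sale. Sun et al. (2021) model every such requirement as a submodular welfare objective and give each objective a fixed share of the traffic. They show that greedy allocation on a share $p$ earns a $p/(1+p)$ fraction of that objective's optimum. With $k$ equally important objectives, for example one per seller or category, the guarantee is $1/(k+1)$.

A loss of order $k$ is necessary if every objective wants every slot. Real objectives may conflict much less: in the production test of Sun et al., two further objectives improved substantially while the click-through rate fell by only 0.1%. Fixed shares cannot exploit this, since they reserve traffic for an objective whether or not it is behind. This leads to our question. *If all objectives can be served well together offline, how well can they be served together online?*

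The closest results come from online fair division, with additive agents in place of objectives. Without advance information, a loss of order $k$ is unavoidable (Banerjee et al. 2022). If every agent's final optimum is known in advance, the loss for max-min welfare is $\tilde\Theta(\sqrt k)$ (Barman, Khan, and Maiti 2022; Huang et al. 2025). These results compare against an allocation that is good at the end of the horizon. We use no forecasts, and instead consider instances on which the objectives are compatible *throughout* the horizon. To our knowledge, this has not been studied.

We call an instance *$\rho$-plan-compatible* if one offline allocation keeps every objective at a $\rho$ fraction of its running optimum after every query. We call it *$\rho$-prefix-compatible* if each prefix has its own such allocation. Write $\varepsilon=\ln(1/\rho)$, and let $n\ge k$ bound the number of phases, defined in Section 3. An instance with $T$ queries has at most $kT$ phases. Our contributions are as follows.

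- First, we design the Tiered Traffic Splitting Algorithm (TTSA), which divides traffic among levels of urgency. It needs to know only $k$, and it is $1/(2k+1)$-competitive on every instance.

- Second, we determine the best ratio under plan-compatibility up to polylogarithmic factors.

  **Theorem 1.** *Fix $\rho\in(0,1)$, let $n\ge k\ge3$, and put*
  $$\Gamma=\max\left\{1/k,\ e^{-\sqrt{2\varepsilon\ln n}}\right\}.$$
  *On $\rho$-plan-compatible instances with $k$ monotone submodular objectives and at most $n$ phases, the TTSA is $\Omega_\rho(\Gamma/\ln^3k)$-competitive. No randomized online algorithm is better than $O_\rho(\Gamma\ln k)$-competitive on this class, even for linear objectives and one slot per page.*

- Third, we show that prefix-compatibility also suffices for a subpolynomial loss when $n$ is polynomial in $k$, but with a different exponent.

  **Theorem 2.** *Fix $\rho\in(0,1)$ and let $k\to\infty$. On $\rho$-prefix-compatible instances with $k$ monotone submodular objectives and at most $n\ge k$ phases, the TTSA is*
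  $$\exp\left(-(3+o(1))\,\varepsilon^{1/3}\ln^{2/3}n\right)\text{-competitive}.$$
  *For $n\ge k\ln k$, no randomized online algorithm is better than $\exp(-(c_\rho-o(1))\ln^{2/3}k)$-competitive on this class, even for linear objectives and one slot per page. Here $c_\rho>0$, and $c_\rho=\frac12\varepsilon^{1/3}$ when $\rho\le1/4$.*

For fixed $\rho$ and $k\ln k\le n\le k^{O(1)}$, the picture is the following.

| The objectives are compatible | Best online ratio |
|---|---|
| at all times, under one allocation | $\exp(-(1+o(1))\sqrt{2\varepsilon\ln n})$ |
| on each prefix separately | $\exp(-\Theta(\ln^{2/3}n))$ |
| only at the end | $\Theta(1/k)$ |

These results concern many objectives. They do not improve the ratios known for $k=3$.

Section 2 collects definitions and Section 3 states the problem. Section 4 presents and analyzes the algorithm, and Section 5 proves the hardness results. Sections 6 and 7 discuss further related work and open questions.

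## 2 Preliminaries

**Submodular valuations.** For a set function $w$, write $w(u\mid S)=w(S\cup\{u\})-w(S)$. All valuations satisfy $w(\emptyset)=0$. They are monotone, so $w(u\mid S)\ge0$, and submodular, so $w(u\mid S)\ge w(u\mid S')$ for $S\subseteq S'$. This covers the linear, budget-additive and probabilistic coverage valuations of Sun et al. (2021).

**Welfare with multiple allocation.** Queries $t=1,\dots,T$ arrive in order. Query $t$ retrieves a set $N(t)$ of items and must be shown a *page* of $b_t$ distinct items from $N(t)$. An allocation $S$ chooses one page per query, and $S_i$ is the set of queries shown item $i$. Objective $\ell\in\{1,\dots,k\}$ is
$$f_\ell(S)=\sum_i w_{\ell i}(S_i).$$
At time $t$ the algorithm knows the valuations on the first $t$ queries only.

**Competitive ratio.** Let $W_\ell(t)$ be the largest value of $f_\ell$ over allocations of the first $t$ queries. It is nondecreasing in $t$, and $W_\ell(0)=0$. Let $A_\ell(t)$ be the algorithm's expected value after $t$ queries. The algorithm is *$\alpha$-competitive* if $A_\ell(T)\ge\alpha W_\ell(T)$ for every $\ell$ on every instance of the class considered. The instance is fixed before the algorithm's coins are tossed. Our positive results hold at every time $t$.

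**Random pages.** The polytope $X_t=\{x\in[0,1]^{N(t)}:\sum_ix_i=b_t\}$ is the convex hull of the indicator vectors of pages. Hence every $x\in X_t$ is the vector of marginals of some random page.

## 3 Problem Statement and Formulation

**Compatibility.** A possibly random allocation $O$ is *$\rho$-good at time $t$* if its restriction $O^{\le t}$ to the first $t$ queries satisfies
$$\mathbb E f_\ell(O^{\le t})\ge\rho W_\ell(t)\qquad\text{for all }\ell.$$
We distinguish three increasingly weak conditions.

- **Plan-compatible.** One allocation is $\rho$-good at every time. Equivalently, a scheduler that knows the whole input can maintain ratio $\rho$ throughout.
- **Prefix-compatible.** For every time, some allocation is $\rho$-good at that time.
- **End-compatible.** Some allocation is $\rho$-good at time $T$.

**Phases.** For an objective $\ell$ and an integer $a$, the set $\{t:2^{a-1}<W_\ell(t)\le2^a\}$ is called a *phase* of $\ell$ if it is nonempty. We count phases over all objectives. If each optimum grows by a factor of at most $R$ after first becoming positive, there are at most $k(2+\log_2R)$ phases.

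**Linear instances.** All our hard instances have one slot per page and one item per objective. Objective $\ell$ is linear and values only item $\ell$. A query is thus a set of objectives with a value $v_\ell$ for each. It raises $W_\ell$ by $v_\ell$ and $A_\ell$ by $x_\ell v_\ell$, where the display probabilities $x_\ell$ sum to one. A query with one member is *private*.

For a given algorithm, the probabilities $x_\ell$ are determined by the queries so far. We may therefore consult them when choosing the next query and still obtain a fixed instance.

**Two examples.** Present a query of value 1 to all $k$ objectives. Some objective $\ell$ receives it with probability at most $1/k$. Now give every other objective a private query of value $\rho/(1-\rho)$. Assigning the shared query to $\ell$ shows that the instance is $\rho$-end-compatible. This standard example shows that end-compatibility allows no ratio above $1/k$.

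Next, take greedy splitting with fixed shares, and let $\ell$ have share at most $1/k$. Present the same queries with the shared one last. The instance is now $\rho$-plan-compatible, but fixed shares still give $\ell$ a ratio of at most $1/k$.

## 4 Tiered Traffic Splitting Algorithm

### 4.1 The Algorithm

The algorithm chooses $x_t\in X_t$ deterministically and displays a page with these marginals, independently of earlier pages. Let $S^{t-1}$ be its random allocation of the first $t-1$ queries, and define the nonnegative linear function
$$\Delta_{\ell,t}(x)=\sum_{i\in N(t)}x_i\,\mathbb E\big[w_{\ell i}(t\mid S_i^{t-1})\big].$$
Then $A_\ell(t)=A_\ell(t-1)+\Delta_{\ell,t}(x_t)$.

Half of the traffic is split equally among the objectives. The other half is split among tiers with decreasing thresholds, and each tier works only for objectives whose current ratio is below its threshold. A ladder of thresholds with a reserved uniform share was used by Barman, Khan, and Maiti (2022) for agents with known totals. Here the thresholds follow the running optima, and the analysis rests on a recursion between tiers.

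> **Algorithm 1: Tiered Traffic Splitting Algorithm**
>
> **Input:** the number of objectives $k\ge3$.
> **Output:** a page for each query.
>
> Set $\kappa=\lceil\ln k\rceil$, $M=\kappa^2$, $q=1/(2M)$ and $\theta_m=e^{-m/\kappa}$.
>
> **while** query $t$ arrives **do**
> 1. Set $A^0_\ell(t)=A_\ell(t-1)$ for all $\ell$.
> 2. For $m=1,\dots,M$, choose $x^m\in X_t$ to maximize
> $$\sum_{\ell:\,W_\ell(t)>0}\min\left\{\theta_m,\ \frac{A^{m-1}_\ell(t)+q\Delta_{\ell,t}(x)}{W_\ell(t)}\right\},$$
> and set $A^m_\ell(t)=A^{m-1}_\ell(t)+q\Delta_{\ell,t}(x^m)$ for all $\ell$.
> 3. For each $\ell$, choose $y^\ell\in X_t$ to maximize $\Delta_{\ell,t}$.
> 4. Display a page with marginals $x_t=q\sum_mx^m+\frac1{2k}\sum_\ell y^\ell$.
>
> **end**

Each tier solves one linear program. Its coefficients are explicit for linear objectives; for general submodular objectives we do not restrict the time spent computing them. We will often use
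$$A_\ell(t-1)=A^0_\ell(t)\le A_\ell^1(t)\le\dots\le A^M_\ell(t)\le A_\ell(t).\tag{1}$$

The first lemma is the usual greedy inequality, restricted to an interval of time.

**Lemma 1.** *Let $O$ be a random allocation of the first $t$ queries whose page for query $u$ has marginals $o_u$. For $s\le t$,*
$$\sum_{u=s}^t\Delta_{\ell,u}(o_u)\ge\mathbb Ef_\ell(O)-W_\ell(s-1)-A_\ell(t-1).$$

*Proof.* Take $O$ independent of the algorithm. Split $O_i$ into $O_i'=O_i\cap[1,s-1]$ and $O_i''=O_i\cap[s,t]$. By submodularity and monotonicity,
$$w_{\ell i}(O_i)\le w_{\ell i}(O_i')+w_{\ell i}(S_i^{t-1}\cup O_i'')\le w_{\ell i}(O_i')+w_{\ell i}(S_i^{t-1})+\sum_{u\in O_i''}w_{\ell i}(u\mid S_i^{u-1}).$$
Sum over $i$, use $f_\ell(O')\le W_\ell(s-1)$, and take expectations. ∎

Say that a phase of $\ell$ *reaches tier $m$* if it contains a query $t$ with $A^{m-1}_\ell(t)<\theta_mW_\ell(t)$. Let $n_m\le n$ be the number of phases that reach tier $m$.

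**Lemma 2.** *The TTSA is $1/(2k+1)$-competitive on every instance. If $m>M$ or $n_m=0$, it is also $\theta_m/3$-competitive.*

*Proof.* Apply Lemma 1 with $s=1$ and an optimal allocation for $\ell$. Step 3 gives $A_\ell(t)\ge(W_\ell(t)-A_\ell(t))/(2k)$, which is the first claim. If $m>M$, then $\theta_m\le1/k$, and the second claim follows from the first. If $m\le M$ and $n_m=0$, then (1) gives $A_\ell(t)\ge\theta_mW_\ell(t)$ for all $\ell$ and $t$. ∎

### 4.2 Prices and Windows

Say that $\ell$ is *short* at tier $m$ on query $t$ if $A^m_\ell(t)<\theta_mW_\ell(t)$. The *price* of the query is the most that a page could give to the short objectives:
$$\pi_m(t)=\max_{z\in X_t}\sum_{\ell\text{ short}}\frac{\Delta_{\ell,t}(z)}{W_\ell(t)},\qquad\Pi_m=\sum_t\pi_m(t).$$
A tier with a low threshold has a small total price, because each phase can absorb little from it.

**Lemma 3.** *For every tier $m$, $\Pi_m\le2\theta_mn_m/q$.*

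*Proof.* Fix $t$. For each $\ell$ with $W_\ell(t)>0$, let
$$G_{\ell,t}(x)=\min\left\{\theta_m,\frac{A^{m-1}_\ell(t)+q\Delta_{\ell,t}(x)}{W_\ell(t)}\right\}-\min\left\{\theta_m,\frac{A^{m-1}_\ell(t)}{W_\ell(t)}\right\}.$$
These functions are nonnegative and concave, and $x^m$ maximizes their sum.

Take $z\in X_t$ and $x'=(1-\delta)x^m+\delta z$. Every $\ell$ satisfies $G_{\ell,t}(x')\ge(1-\delta)G_{\ell,t}(x^m)$. If $\ell$ is short and $\delta>0$ is small, the cap is inactive, so
$$G_{\ell,t}(x')=(1-\delta)G_{\ell,t}(x^m)+\delta q\,\Delta_{\ell,t}(z)/W_\ell(t).$$
Optimality of $x^m$ therefore gives $q\pi_m(t)\le\sum_\ell G_{\ell,t}(x^m)$.

Now fix a phase of $\ell$, with $W_\ell(t)\in(2^{a-1},2^a]$. The quantity $W_\ell(t)G_{\ell,t}(x^m)$ is the length of
$$[A^{m-1}_\ell(t),A^m_\ell(t)]\cap[0,\theta_mW_\ell(t)].$$
By (1), these intervals have disjoint interiors for different $t$. They all lie in $[0,\theta_m2^a]$. So the gains in the phase sum to at most $2\theta_m$, and they vanish unless the phase reaches tier $m$. ∎

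The following parameters depend on $\rho$ and are used only in the analysis:
$$d=\lceil\kappa\varepsilon\rceil+1,\quad\lambda=\frac d\kappa,\quad\sigma=e^{-\lambda},\quad\beta=\frac\rho{4\kappa},\quad K=\frac6{\beta q}=\frac{48\kappa^3}\rho.$$
They satisfy $\varepsilon+1/\kappa\le\lambda\le\varepsilon+2/\kappa$ and $\theta_{m+d}=\sigma\theta_m$. Moreover $\rho-\sigma\ge\rho(1-e^{-1/\kappa})\ge2\beta$. Lemma 3 becomes
$$\Pi_m/\beta\le K\theta_mn_m/3.\tag{2}$$

Say that $\ell$ is *starved* at tier $m$ on query $t$ if $A^m_\ell(t)<\sigma\theta_mW_\ell(t)$. Its *window* is
$$J_\ell(t)=\{u\le t:W_\ell(u)>\sigma W_\ell(t)\},$$
an interval of queries ending at $t$.

**Lemma 4.** *Let $\theta_m\le1/K$, and let $\ell$ be starved at tier $m$ on query $t$. Then $\ell$ is short at tier $m$ on every $u\in J_\ell(t)$. Furthermore, any allocation that is $\rho$-good at time $t$, with page marginals $o_u$, satisfies*
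$$\sum_{u\in J_\ell(t)}\Delta_{\ell,u}(o_u)\ge\beta W_\ell(t).$$

*Proof.* For $u\in J_\ell(t)$ we have $A^m_\ell(u)\le A^m_\ell(t)<\sigma\theta_mW_\ell(t)<\theta_mW_\ell(u)$.

Write $J_\ell(t)=[s,t]$. Then $W_\ell(s-1)\le\sigma W_\ell(t)$. Since $1/K\le\beta$, we also have $A_\ell(t-1)\le\beta W_\ell(t)$. Lemma 1 bounds the sum from below by $(\rho-\sigma-\beta)W_\ell(t)\ge\beta W_\ell(t)$. ∎

### 4.3 Plan-Compatible Instances

A single plan serves all windows at once. So the total price of a tier bounds the number of phases that fall $d$ tiers further behind.

**Lemma 5.** *On a $\rho$-plan-compatible instance, if $\theta_m\le1/K$ and $m+d\le M$, then $n_{m+d}\le K\theta_mn_m$.*

*Proof.* Let $o_u$ be the page marginals of the plan. For each phase $P$ that reaches tier $m+d$, let $\ell$ be its objective and choose a query $t_P\in P$ witnessing this. By (1), $\ell$ is starved at tier $m$ on $t_P$. Lemma 4 gives
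$$\beta\le\sum_{u\in J_\ell(t_P)}\frac{\Delta_{\ell,u}(o_u)}{W_\ell(t_P)}.$$
Sum over these phases. A pair $(\ell,u)$ appears only if $\ell$ is short on $u$. For a fixed pair, the denominators are at least $W_\ell(u)$ and lie in distinct dyadic ranges. Their reciprocals thus sum to at most $(1+1+\frac12+\frac14+\cdots)/W_\ell(u)=3/W_\ell(u)$. Hence $\beta n_{m+d}\le3\Pi_m$, and (2) completes the proof. ∎

*Proof of the guarantee in Theorem 1.* Put
$$m_0=\lceil\kappa\ln K\rceil,\qquad r=\big\lfloor\sqrt{2\ln n/\lambda}\big\rfloor+2,\qquad m^*=m_0+rd.$$
Then $K\theta_{m_0+jd}\le e^{-j\lambda}$ for all $j\ge0$. If $m^*\le M$, applying Lemma 5 $r$ times gives
$$n_{m^*}\le n\,e^{-\lambda r(r-1)/2}<1.$$
So Lemma 2 applies to $m^*$ whether or not $m^*\le M$. The ratio is at least
$$\frac{\theta_{m^*}}3\ge\frac{e^{-1/\kappa-2\lambda}}{3K}\,e^{-\sqrt{2\lambda\ln n}}\ge\frac{\rho^3}{2000\,\kappa^3}\,e^{-\sqrt{2\lambda\ln n}}.$$
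If $\sqrt{2\varepsilon\ln n}\le\ln k$, then
$$\sqrt{2\lambda\ln n}\le\Big(1+\frac1{\kappa\varepsilon}\Big)\sqrt{2\varepsilon\ln n}\le\sqrt{2\varepsilon\ln n}+\frac1\varepsilon,$$
and the ratio is $\Omega_\rho(\Gamma/\ln^3k)$. Otherwise $\Gamma=1/k$, and the first claim of Lemma 2 suffices. ∎

### 4.4 Prefix-Compatible Instances

Now different windows may be served by different allocations, so one query can be promised to many objectives in turn. We control this reuse by measuring time in price and following each objective through $h$ nested intervals.

**Lemma 6.** *On a $\rho$-prefix-compatible instance, if $\theta_m\le1/K$, $h\ge2$ and $m+hd\le M$, then*
$$n_{m+hd}\le2\kappa^2K\theta_m\,n^{1/(h-1)}\,n_m.$$

*Proof.* The words "short" and "starved" refer to tier $m$. For a set $J$ of queries, write $\pi(J)=\sum_{u\in J}\pi_m(u)$.

*Few windows are cheap at any one time.* Fix $t$. The windows of the objectives starved on $t$ all end at $t$, so they can be ordered by inclusion. Apply Lemma 4 to the first $i$ of them, using one allocation that is $\rho$-good at time $t$. Since $W_\ell(u)\le W_\ell(t)$ for $u\le t$, the $i$-th window has price at least $i\beta$. Therefore
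$$\sum_{\ell\text{ starved on }t}\frac1{\pi(J_\ell(t))}\le\frac{1+\ln k}\beta\le\frac{1.5\kappa}\beta.$$
Multiplying by $\pi_m(t)$ and summing over $t$ gives
$$\sum_{(\ell,u):\ \ell\text{ starved on }u}\frac{\pi_m(u)}{\pi(J_\ell(u))}\le\frac{1.5\kappa\,\Pi_m}\beta.\tag{3}$$

*Every deep phase contributes to (3).* Let a phase of $\ell$ reach tier $m+hd$, with witness $t$. For $1\le j\le h$, define
$$I_j=\{u\le t:W_\ell(u)>\sigma^jW_\ell(t)\}.$$
For $u\in I_{h-1}$ we have
$$A^m_\ell(u)\le A^m_\ell(t)<\sigma^h\theta_mW_\ell(t)<\sigma\theta_mW_\ell(u),$$
so $\ell$ is starved on $u$. In particular, $\pi(I_1)=\pi(J_\ell(t))\ge\beta$. On the other hand, (2) gives $\pi(I_h)\le\Pi_m\le\beta n$.

Put $D=n^{1/(h-1)}$. Some $j\le h-1$ must satisfy $\pi(I_{j+1})\le D\,\pi(I_j)$. Every $u\in I_j$ has $J_\ell(u)\subseteq I_{j+1}$, and so
$$\sum_{u\in I_j}\frac{\pi_m(u)}{\pi(J_\ell(u))}\ge\frac{\pi(I_j)}{\pi(I_{j+1})}\ge\frac1D.\tag{4}$$

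*Counting.* A pair $(\ell,u)$ occurs in (4) only for phases whose witness has $W_\ell(t)\in[W_\ell(u),e^{h\lambda}W_\ell(u))$. Since $h\lambda\le M/\kappa=\kappa$, there are at most $2+\kappa/\ln2\le2.5\kappa$ such phases. Summing (4) over the deep phases and using (3), we get $n_{m+hd}\le4\kappa^2D\,\Pi_m/\beta$. Now apply (2). ∎

*Proof of the guarantee in Theorem 2.* Put
$$Y=\ln n,\qquad\xi=\varepsilon^{1/3}Y^{2/3},\qquad h=\lceil Y/\xi\rceil+1,\qquad r=\lfloor Y/\xi\rfloor+1.$$
Let $m_0$ be the least integer with $2\kappa^2K\theta_{m_0}\le e^{-2\xi}$, and let $m^*=m_0+rhd$. From tier $m_0$ on, each application of Lemma 6 multiplies the count by at most $e^{-\xi}$. If $m^*\le M$, then $n_{m^*}\le ne^{-r\xi}<1$.

In either case Lemma 2 gives ratio $\theta_{m^*}/3$, where
$$\ln(1/\theta_{m^*})\le2\xi+O_\rho(\ln\kappa)+\lambda(Y/\xi+2)^2=(3+o(1))\xi.$$
The last step uses $\lambda\to\varepsilon$, $\varepsilon Y^2/\xi^2=\xi$ and $Y\ge\ln k$. ∎

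## 5 Hardness Results

We use the linear instances of Section 3. The algorithm may know $k$, $n$, $\rho$ and $T$. Objectives that a construction does not use are identically zero.

### 5.1 Plan-Compatible Instances

The first construction is an elimination tournament in which the objective that is served least advances. Eliminated objectives are used again later.

**Lemma 7.** *For every online algorithm and every $r\ge1$, there is a $\rho$-plan-compatible linear instance on which some objective ends with ratio at most $(r+2)\rho^r$. It has at most $r+\rho^{-r}/(1-\rho)$ objectives and at most $(r+1)e^{\rho/(1-\rho)}\rho^{-r(r+1)/2}$ phases.*

*Proof.* Let $g_i=\lceil\rho^{-i}\rceil$. All objectives are initially free. The instance is generated by $\mathrm{Build}(r)$, defined as follows.

- $\mathrm{Build}(0)$ takes a free objective and starts a new *life* for it. If its current optimum is $V$, the life has parameters
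$$Z=1+\frac V{1-\rho},\qquad U_j=\frac V{1-\rho}+Z\rho^{-j}\quad(j\ge0).$$
A private query raises its optimum to $U_0$, and the objective is returned.
- $\mathrm{Build}(i)$ calls $\mathrm{Build}(i-1)$ $g_i$ times. It issues one query to the $g_i$ returned objectives, raising each optimum from its own $U_{i-1}$ to its own $U_i$. It returns a member displayed with probability at most $1/g_i$ and frees the others.

*Ratio.* Consider the last life of the objective returned by $\mathrm{Build}(r)$. Its value after the private query is at most $U_0\le2Z$. At level $i$ it gains at most $(U_i-U_{i-1})/g_i\le Z$ in expectation. Its final optimum is $U_r\ge Z\rho^{-r}$, so its ratio is at most $(r+2)\rho^r$.

*Compatibility.* Assign each query to the objective returned by the call that issued it. Note that $U_j-V=\rho U_{j+1}$. An objective with optimum $U_0$ holds at least $U_0-V\ge\rho U_0$. An objective with optimum $U_j$, $j\ge1$, holds all queries of its current life except possibly the last. These are worth $U_{j-1}-V=\rho U_j$.

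*Size.* At most $\sum_{i=1}^rg_i\le r+\rho^{-r}/(1-\rho)$ objectives are busy at once. The number of lives is
$$\prod_{i=1}^rg_i\le\prod_{i=1}^r\rho^{-i}(1+\rho^i)\le e^{\rho/(1-\rho)}\rho^{-r(r+1)/2},$$
and each life creates at most $r+1$ phases. ∎

*Proof of the hardness in Theorem 1.* Let $r=\lfloor\ln(1/\Gamma)/\varepsilon\rfloor-C$, where $C$ is a sufficiently large integer depending only on $\rho$. If $r<1$, then $\Gamma=\Omega_\rho(1)$ and there is nothing to prove.

Otherwise, $\rho^{-r}\le\rho^Ck$ and $r\le\rho^{-r}/\varepsilon$, so the instance of Lemma 7 has at most $k$ objectives. Also
$$\ln n\ge\frac{\varepsilon(r+C)^2}2\ge\frac{\varepsilon r(r+1)}2+\ln(r+1)+\frac\rho{1-\rho},$$
so it has at most $n$ phases. Finally, $(r+2)\rho^r=O_\rho(\Gamma\ln k)$. ∎

### 5.2 Prefix-Compatible Instances

Under prefix-compatibility, the offline allocation can lend one query to each of its members in turn. This lets the adversary push objectives down many levels before it eliminates any of them.

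Put $\gamma=\rho^{-1/2}$, and let $\tau$ be the least positive integer with $1-\gamma^{-\tau}\ge\sqrt\rho$. For $\rho\le1/4$ we have $\tau=1$.

**Lemma 8.** *For every online algorithm and all integers $g\ge2$ and $h,r\ge1$, there is a $\rho$-prefix-compatible linear instance on which some objective ends with ratio at most $1/g+\gamma^{-(h+\tau)r}$. It has $g^{h+\tau r}$ objectives, each with at most $(h+\tau)r+2$ phases.*

*Proof.* We use two operations on objectives with current optimum $W$. To *promote* a group of $g$ objectives, issue one query worth $(\gamma-1)W$ to each member. To *retire* an objective, issue a private query worth $\rho W/(1-\rho)$ and never use the objective again.

A *cube* of dimension $s$ is a set of objectives with equal optima, indexed by $\{1,\dots,g\}^s$. Fixing the first coordinate gives $g$ *slices*, which are cubes of dimension $s-1$. Fixing all the other coordinates gives a *line*, which meets each slice once. The procedure $\mathrm{Visit}$ acts on a cube of dimension $s$ as follows.

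- If $s=0$, it declares the single objective a *survivor*.
- If $s>\tau$, it promotes every line and then visits all $g$ slices, one after another.
- If $1\le s\le\tau$, it promotes every line and chooses a slice with the smallest average ratio $A_\ell/W_\ell$. It retires all objectives in the other slices and then visits the chosen one.

The instance starts with a private query of value 1 for each objective. All objectives form the first pool. In each of $r$ rounds, we partition the pool into cubes of dimension $h+\tau$ and visit them in turn. The survivors form the next pool. Each round divides the pool size by $g^\tau$, so the partitions exist. Each optimum takes at most $(h+\tau)r+2$ positive values.

*Ratio.* Let $a$ be the average ratio in a cube. Promoting all its lines changes this to $(a+(\gamma-1)/g)/\gamma$, so it divides $a-1/g$ by $\gamma$. All visited slices produce equally many survivors, and choosing a slice does not increase the average. By induction on $s$, the survivors of a cube of dimension $s$ have average ratio at most $1/g+\gamma^{-s}(a-1/g)$. After $r$ rounds the average is at most $1/g+\gamma^{-(h+\tau)r}$.

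*Compatibility.* Fix the moment just after query $t$ is issued, and allocate the first $t$ queries as follows.

- A private query goes to its only member.
- A promotion issued by a call of dimension at most $\tau$ goes to its member in that call's chosen slice.
- A promotion issued by a call of larger dimension goes to its member in the slice that the call is currently visiting. If there is no such slice, it is assigned arbitrarily.

A retired objective has ratio at least $\rho$ from its last query alone. A survivor holds its last $\tau$ promotions, which are worth a fraction $1-\gamma^{-\tau}\ge\sqrt\rho$ of its optimum. Consequently, an objective that enters a round with optimum $V$ holds at least $\sqrt\rho\,V$ from earlier queries. In the first round it holds all of $V$.

It remains to consider an objective $\ell$ of the current pool that is neither retired nor a survivor of this round. Every call of this round that contains $\ell$ and has started is still running, since a finished call leaves only survivors and retired objectives. Suppose there are $j$ such calls. If $j=0$, then $\ell$ holds $\sqrt\rho\,V\ge\rho V$.

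If $j\ge1$, the calls are nested and the optimum of $\ell$ is at most $\gamma^jV$. In each of the $j-1$ outer calls, $\ell$ lies in the slice being visited, so it holds the corresponding promotion. Its value is at least
$$\sqrt\rho\,V+(\gamma^{j-1}-1)V\ge\sqrt\rho\,\gamma^{j-1}V=\rho\,\gamma^jV.$$
The allocation is therefore $\rho$-good at time $t$. ∎

*Proof of the hardness in Theorem 2.* Put $Y=\ln k$, $c_\rho=(\varepsilon/(8\tau))^{1/3}$ and $\xi=c_\rho Y^{2/3}$. Apply Lemma 8 with
$$g=\lfloor e^\xi\rfloor,\qquad h=\Big\lfloor\frac Y{2\xi}\Big\rfloor,\qquad r=\Big\lfloor\frac Y{2\tau\xi}\Big\rfloor.$$
There are $g^{h+\tau r}\le k$ objectives. For large $k$ there are $O_\rho(k\ln^{2/3}k)\le k\ln k$ phases. Finally,
$$hr\ln\gamma=(1-o(1))\frac{\varepsilon Y^2}{8\tau\xi^2}=(1-o(1))\xi,$$
so both terms of $1/g+\gamma^{-(h+\tau)r}$ are at most $e^{-(1-o(1))\xi}$. ∎

## 6 Additional Related Work

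Esfandiari, Korula, and Mirrokni (2016) studied online submodular welfare with two objectives and used random splitting between them. For one objective, Kapralov, Post, and Vondrák (2013) showed that no polynomial-time algorithm beats the greedy ratio $1/2$ unless NP = RP. Neither work restricts how strongly objectives conflict.

In online fair division, Banerjee et al. (2023) obtain logarithmic proportional fairness for public goods from predictions of the agents' totals. Their criterion is an average over agents, whereas ours protects each objective. Work on approximate proportionality for indivisible goods, such as Du and Sun (2026), compares each agent with a fixed $1/k$ share.

The elimination step in our hard instances is in the spirit of the load-balancing lower bound of Azar, Naor, and Rom (1995). Reusing objectives resembles the role of departing tasks in Azar, Broder, and Karlin (1994). In our setting, the growth of the optima gives the adversary fresh room at each level, and the groups must grow with the level. This produces the exponents $1/2$ and $2/3$.

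## 7 Conclusions

When objectives are compatible throughout the horizon and there are polynomially many phases, most of the factor $k$ lost by traffic splitting can be recovered online. The remaining loss is still larger than any power of $\ln k$, and its size depends on whether one offline plan works at all times.

Three questions remain open. The leading constant in the exponent of Theorem 2 is not determined; for $\rho\le1/4$ and $n=\lceil k\ln k\rceil$, it lies between $\frac12\varepsilon^{1/3}$ and $3\varepsilon^{1/3}$. The polylogarithmic gap in Theorem 1 may be removable. Finally, the exact dependence on $\rho$ for a small number of objectives, including the three considered by Sun et al. (2021), is unknown.
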